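\documentclass[final]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\Arg}{Arg}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Zset}{\mathbb{Z}}

\begin{document}

\title[Spectral assignment by a dimension count]{Spectral assignment for neutral type systems by a dimension count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the assignment theorem of K.~V.~Sklyar, R.~Rabah and G.~M.~Sklyar. Distinct characteristic roots and left degenerating vectors, quadratically close to those of an unperturbed system with an invertible diagonalizable neutral term, are realized by a neutral type system with complex coefficients after an arbitrarily small change of finitely many of the vectors. The main step is a count of dimensions.
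\end{abstract}

\maketitle

\section{Introduction}

In a spectral assignment problem one looks for a linear system whose eigenvalues, and if possible eigenvectors, are given in advance. For a system with delays this imposes infinitely many conditions. We consider the neutral type systems
\begin{equation}\label{system}
\dot x(t)=A_{-1}\dot x(t-1)+\int_{-1}^0A_2(\theta)\dot x(t+\theta)\,\dd\theta
+\int_{-1}^0A_3(\theta)x(t+\theta)\,\dd\theta ,
\end{equation}
where $A_{-1},A_2,A_3$ are complex $n\times n$ matrices, the last two with entries in $L_2(-1,0)$. For a vector or matrix function $h$ on $[-1,0]$ we write
$$
\widehat h(\lambda)=\int_{-1}^0\e^{\lambda\theta}h(\theta)\,\dd\theta .
$$
The characteristic matrix of \eqref{system} is then
\begin{equation}\label{Delta}
\Delta(\lambda)=\lambda I-\lambda\e^{-\lambda}A_{-1}-\lambda\widehat A_2(\lambda)-\widehat A_3(\lambda).
\end{equation}
If $d\ne0$ and $d^*\Delta(\lambda)=0$, then $\det\Delta(\lambda)=0$, and $d$ is called a left degenerating vector at the characteristic root $\lambda$. When $A_{-1}$ has simple nonzero eigenvalues, these roots and vectors are, up to finitely many, quadratically close to the logarithms of the eigenvalues of $A_{-1}$ and to its left eigenvectors \cite{RSR,SRS}. This suggests the converse question:

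\medskip\noindent
\textit{To what extent can numbers and vectors with this asymptotic behavior be prescribed as the roots and the degenerating vectors of a matrix \eqref{Delta}?}

\medskip
K.~V.~Sklyar, Rabah and G.~M.~Sklyar answered it in \cite[Theorems 5.4, 5.7, 5.8]{SRS}, following their note \cite{SRSnote}. Any distinct numbers with this behavior can be assigned, and so can the vectors, after an arbitrarily small change of finitely many of them. Their proof expands an operator model of \eqref{system} in a Riesz basis of eigenvectors and arrives at block operators made of infinite Cauchy matrices. These are inverted by means of a Riesz basis theorem for scalar exponentials and a determinant argument. A passage to the limit handles assigned roots that coincide with unperturbed ones. We know of no other proof; the later article \cite{SRSsiam} by the same authors was not available to us.

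Here the three theorems are proved directly from \eqref{Delta}, as Theorems \ref{th1}, \ref{th2} and \ref{th3}. The conditions $d^*\Delta(\lambda)=0$ form one moment problem. By Fourier series and a small perturbation, all but a finite number $r$ of its equations can be solved, and $r$ free parameters remain. An integration by parts shows that each remaining equation removes exactly one parameter, provided that its vector avoids a hyperplane. No operator model, Cauchy matrix, determinant or limiting argument is needed. The theorem on scalar exponentials is not assumed either, since it is the case $n=1$ of the same count. All the existence assertions of \cite{SRS} are obtained in full. The uniqueness assertion of \cite[Theorem 5.4]{SRS} is proved with two qualifications without which it is false: it concerns the equation and not the pair $(A_2,A_3)$, and it needs an extra condition if $0$ is an assigned root (Remark~\ref{rem-unique}).

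Several ingredients come from earlier work. The splitting of the indices into a finite part and a tail is used in \cite{SRS}, and the matrix factor in the proof of Theorem~\ref{th3} is taken from there. Perturbation of a basis goes back to Paley, Wiener and Bari. Dividing a Fourier transform by a linear factor is the classical way to replace an exponent in a system of exponentials; see \cite{Levinson,Young}, and \cite{AI} for vector exponentials. For matrix Sturm--Liouville operators, Chelkak and Korotyaev \cite{CK1,CK2} also change finitely many spectral data one at a time while avoiding ``forbidden subspaces''. Finite corrections of scalar exponential systems are studied by Fredholm methods in \cite{BM}. No result of these works is used below.

\section{Operator form of the spectral equations}

Throughout, $\mu_1,\dots,\mu_n$ are nonzero complex numbers, not necessarily distinct, and $z_1,\dots,z_n$ is a basis of $\Cset^n$. Define a matrix $A$ and numbers $\widetilde\lambda_k^m$ by
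$$
z_m^*A=\mu_mz_m^*,\qquad
\widetilde\lambda_k^m=\ln|\mu_m|+\ii(\Arg\mu_m+2\pi k),\qquad m=1,\dots,n,\ k\in\Zset .
$$
We use a single index $p=(m,k)\in P=\{1,\dots,n\}\times\Zset$. Thus $\widetilde\lambda_p=\widetilde\lambda_k^m$ and $z_p=z_m$, and we put $\widetilde\Lambda=\{\widetilde\lambda_p\}$, $z=\{z_p\}$. A sequence of numbers $\Lambda=\{\lambda_p\}$, respectively of vectors $d=\{d_p\}$, is called \emph{admissible} if
$$
\sum_p|\lambda_p-\widetilde\lambda_p|^2<\infty,\qquad\text{respectively}\qquad
\sum_p\|d_p-z_p\|^2<\infty .
$$
The distance $\rho$ between two admissible pairs $(\Lambda,d)$ and $(\Lambda',d')$ is given by
$$
\rho^2=\sum_p\bigl(|\lambda_p-\lambda'_p|^2+\|d_p-d'_p\|^2\bigr).
$$
With an admissible pair we associate the \emph{moment operator}
$$
T(\Lambda,d)h=\bigl\{d_p^*\widehat h(\lambda_p)\bigr\}_{p\in P},\qquad h\in H=L_2([-1,0],\Cset^n).
$$
``Invertible'' will mean bijective from $H$ to $\ell_2(P)$ with a bounded inverse. By the Neumann series, the invertible operators form an open set.

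\begin{lemma}\label{lem-cont}
The operator $T(\Lambda,d):H\to\ell_2(P)$ is bounded and depends continuously, in the operator norm, on the admissible pair $(\Lambda,d)$. The operator $T(\widetilde\Lambda,z)$ is invertible.
\end{lemma}

\begin{proof}
The components of $T(\widetilde\Lambda,z)h$ are the Fourier coefficients of the $n$ functions $\e^{\widetilde\lambda_0^m\theta}z_m^*h(\theta)$. Since the $z_m$ form a basis, this operator is bounded and invertible.

Let $R\ge1$ be a bound for $|\operatorname{Re}\lambda_p|$, $|\operatorname{Re}\lambda_p'|$, $\|d_p\|$ and $\|d_p'\|$. One $R$ serves for all pairs in a given $\rho$-ball. For $-1\le\theta\le0$,
$$
\bigl\|\e^{\lambda_p\theta}d_p^*-\e^{\lambda'_p\theta}(d'_p)^*\bigr\|
\le R\e^R\bigl(|\lambda_p-\lambda'_p|+\|d_p-d'_p\|\bigr).
$$
The Cauchy--Schwarz inequality gives $\|T(\Lambda,d)h-T(\Lambda',d')h\|\le\sqrt2R\e^R\rho\|h\|$. This proves boundedness, on taking $(\Lambda',d')=(\widetilde\Lambda,z)$, and continuity.
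\end{proof}

\begin{lemma}\label{lem-G}
If $T(\Lambda,d)$ is invertible, then all $d_p$ are nonzero, and there is exactly one $n\times n$ matrix $K$ with entries in $L_2(-1,0)$ such that
\begin{equation}\label{G}
G(\lambda)=I-\e^{-\lambda}A-\widehat K(\lambda)
\end{equation}
satisfies $d_p^*G(\lambda_p)=0$ for all $p\in P$.
\end{lemma}

\begin{proof}
The $d_p$ are nonzero because $T(\Lambda,d)$ is onto. Since $z_p^*A=\e^{\widetilde\lambda_p}z_p^*$, the equations for $K$ are
$$
d_p^*\widehat K(\lambda_p)=(d_p-z_p)^*(I-\e^{-\lambda_p}A)+(1-\e^{\widetilde\lambda_p-\lambda_p})z_p^*,\qquad p\in P .
$$
The right-hand sides are square summable by admissibility. Hence each column $h$ of $K$ has to solve an equation $T(\Lambda,d)h=b$ with a given $b\in\ell_2(P)$, and this equation has exactly one solution.
\end{proof}

Note that $\lambda G(\lambda)$ is the characteristic matrix of the system with
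\begin{equation}\label{choice}
A_{-1}=A,\qquad A_2=K,\qquad A_3=0 .
\end{equation}
It therefore remains to make $T(\Lambda,d)$ invertible.

\section{Invertibility of the moment operator}

\begin{lemma}\label{lem-div}
Let $Q\subset P$, and suppose that the space
$$
V=\{h\in H:\ d_q^*\widehat h(\lambda_q)=0\ \text{for all } q\in Q\}
$$
is not $\{0\}$. If $\beta\ne\lambda_q$ for all $q\in Q$, then $\widehat h(\beta)\ne0$ for some $h\in V$.
\end{lemma}

\begin{proof}
For $h\ne0$ the entire function $\widehat h$ is not identically zero, so it vanishes at $\beta$ to a finite order, possibly $0$. Choose a nonzero $h\in V$ for which this order is least, and suppose that $\widehat h(\beta)=0$. The function
$$
g(\theta)=-\int_{-1}^\theta\e^{\beta(s-\theta)}h(s)\,\dd s
$$
satisfies $g'+\beta g=-h$ and $g(-1)=g(0)=0$. Integration by parts gives $\widehat h(\lambda)=(\lambda-\beta)\widehat g(\lambda)$. As $\lambda_q\ne\beta$ for $q\in Q$, the function $g$ is a nonzero element of $V$ whose transform has smaller order at $\beta$. This is a contradiction.
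\end{proof}

\begin{proposition}\label{prop}
Let $\Lambda$ be an admissible sequence of distinct numbers and $w$ an admissible sequence of vectors. There is an $N$ such that for every $\varepsilon>0$ the operator $T(\Lambda,d)$ is invertible for some sequence $d$ with
\begin{equation}\label{close}
\sum_p\|d_p-w_p\|^2<\varepsilon,\qquad d_p=w_p\quad\text{for } p=(m,k),\ |k|>N .
\end{equation}
\end{proposition}

\begin{proof}
Let $J=\{(m,k):|k|\le N\}$ and $r=|J|$. Consider the pair of sequences equal to $(\widetilde\lambda_p,z_p)$ for $p\in J$ and to $(\lambda_p,w_p)$ for $p\notin J$. It tends to $(\widetilde\Lambda,z)$ as $N\to\infty$. By Lemma~\ref{lem-cont} we can fix $N$ so that its moment operator $T_0$ is invertible. Put $d_p=w_p$ for $p\notin J$. The solutions $h\in H$ of the equations
\begin{equation}\label{tail}
d_p^*\widehat h(\lambda_p)=0,\qquad p\notin J,
\end{equation}
are the preimages under $T_0$ of the sequences supported on $J$. So they form a space of dimension $r$.

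Now take the $r$ indices $p\in J$ in turn, each time choosing $d_p$ and adjoining the equation $d_p^*\widehat h(\lambda_p)=0$ to \eqref{tail}. Before any step, fewer than $r$ equations have been adjoined, so the current solution space is not $\{0\}$. Moreover, $\lambda_p$ differs from all the points already used. By Lemma~\ref{lem-div}, some current solution $h$ has $\widehat h(\lambda_p)\ne0$. Choose $d_p$ with $\|d_p-w_p\|^2<\varepsilon/r$ outside the hyperplane orthogonal to $\widehat h(\lambda_p)$. Then $h$ fails the new equation, and the dimension drops by one.

After $r$ steps the dimension is $0$. Thus $T(\Lambda,d)$ is injective, and \eqref{close} holds. The operator $T(\Lambda,d)$ differs from $T_0$ only in the $r$ components indexed by $J$. Hence $T_0^{-1}T(\Lambda,d)$ is an injective finite rank perturbation of the identity, and so it has a bounded inverse.
\end{proof}

\begin{corollary}\label{cor}
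If $\Lambda$ is an admissible sequence of distinct numbers, then $T(\Lambda,z)$ is invertible.
\end{corollary}

\begin{proof}
In the coordinates $h_m=z_m^*h$, the operator is the direct sum of the maps $h_m\mapsto\{\widehat h_m(\lambda_{(m,k)})\}_{k\in\Zset}$. So we may assume $n=1$ and $z_1=1$. Proposition~\ref{prop} with $w=z$ gives scalars $d_p$, all but finitely many equal to $1$, for which $T(\Lambda,d)$ is invertible. They are nonzero, and dividing the $p$-th component by $\overline{d_p}$ turns $T(\Lambda,d)$ into $T(\Lambda,z)$.
\end{proof}

\section{Sufficient conditions for spectral assignment}

We say that a system \eqref{system} \emph{realizes} $(\Lambda,d)$ if all $d_p$ are nonzero and
\begin{enumerate}
\item[i)] $\det\Delta(\lambda_p)=0$ for all $p\in P$;
\item[ii)] $d_p^*\Delta(\lambda_p)=0$ for all $p\in P$.
\end{enumerate}
For nonzero vectors, i) follows from ii). As in \cite{SRS}, we also consider the condition
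\begin{equation}\tag{C}\label{C}
\int_{-1}^0A_3(\theta)\,\dd\theta=0 .
\end{equation}

\begin{theorem}\label{th1}
Let $\Lambda$ be an admissible sequence of distinct numbers. There is an $\varepsilon>0$ such that, whenever $\sum_p\|d_p-z_p\|^2<\varepsilon$, the pair $(\Lambda,d)$ is realized by a system satisfying \eqref{C}.

If no $\lambda_p$ is zero, this system is unique, in the sense that all suitable triples $(A_{-1},A_2,A_3)$ give the same right-hand side in \eqref{system}. If $\lambda_q=0$ for some $q$, there is, in the same sense, exactly one such system with $d_q^*\Delta'(0)=0$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor} and Lemma~\ref{lem-cont}, $T(\Lambda,d)$ is invertible if $\varepsilon$ is small enough. Take $K$ from Lemma~\ref{lem-G}. The system \eqref{choice} satisfies \eqref{C} and realizes $(\Lambda,d)$. If $\lambda_q=0$, it also has $d_q^*\Delta'(0)=d_q^*G(0)=0$.

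Conversely, let $(A_{-1},A_2,A_3)$ have the stated properties. By \eqref{C}, the function $B(\theta)=\int_{-1}^\theta A_3(s)\,\dd s$ vanishes at $-1$ and at $0$. Integration by parts shows that $(A_{-1},A_2-B,0)$ gives the same right-hand side and the same $\Delta$. So we may assume $A_3=0$. The hypotheses then say that
$$
d_p^*(I-\e^{-\lambda_p}A_{-1})=d_p^*\widehat A_2(\lambda_p),\qquad p\in P .
$$
The right-hand sides are square summable by Lemma~\ref{lem-cont}. Letting $k\to\infty$ with $m$ fixed, we get $z_m^*(I-\mu_m^{-1}A_{-1})=0$. Hence $A_{-1}=A$, and then $A_2=K$ by Lemma~\ref{lem-G}.
\end{proof}

\begin{remark}\label{rem-unique}
In \cite[Theorem 5.4]{SRS} the choice of matrices under \eqref{C} is simply said to be unique; the proof there concerns the functional that $A_2$ and $A_3$ define. Both qualifications above are necessary. First, replacing $(A_2,A_3)$ by $(A_2+B,A_3+B')$ with $B(\theta)=\theta(\theta+1)I$ preserves \eqref{C} and the equation. Second, suppose $\lambda_q=0$, and let $T(\Lambda,d)h$ be the $q$-th unit sequence. Adding $hv^*$ to $A_2$, where $0\ne v\in\Cset^n$, changes $\Delta$ by $-\lambda\widehat h(\lambda)v^*\not\equiv0$ and preserves i), ii) and \eqref{C}.
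\end{remark}

For an arbitrary admissible sequence of vectors, finitely many terms may have to be corrected.

\begin{theorem}\label{th2}
Let $\Lambda$ be an admissible sequence of distinct numbers and $w$ an admissible sequence of vectors. There is an $N$ such that for every $\varepsilon>0$ there are a sequence $d$ satisfying \eqref{close} and a system satisfying \eqref{C} that realizes $(\Lambda,d)$.
\end{theorem}

\begin{proof}
Take $d$ from Proposition~\ref{prop}, $K$ from Lemma~\ref{lem-G}, and the system \eqref{choice}.
\end{proof}

If \eqref{C} is dropped, $n$ further roots and vectors can be assigned. This is the main result of \cite{SRS}.

\begin{theorem}\label{th3}
Let $\Lambda$ and $w$ be as in Theorem~\ref{th2}. Let $\lambda_1^0,\dots,\lambda_n^0$ be complex numbers not in $\Lambda$, and let $d_1^0,\dots,d_n^0$ be linearly independent vectors. There is an $N$ such that for every $\varepsilon>0$ there are a sequence $d$ satisfying \eqref{close} and a system \eqref{system} that realizes $(\Lambda,d)$ and has
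$$
\det\Delta(\lambda_j^0)=0,\qquad (d_j^0)^*\Delta(\lambda_j^0)=0,\qquad j=1,\dots,n .
$$
\end{theorem}

\begin{proof}
Define the matrix $C$ by $(d_j^0)^*C=\lambda_j^0(d_j^0)^*$. Put $M_p=I-\lambda_p^{-1}C$ if $\lambda_p\ne0$, and $M_p=-C$ if $\lambda_p=0$. Each $M_p$ is a nonzero multiple of $\lambda_pI-C$, and hence is nonsingular. Also $\|M_p-I\|=O(1/|k|)$ as $|k|\to\infty$. Therefore the sequence $\{M_p^*w_p\}$ is admissible and $c=\sup_p\|M_p^{-1}\|$ is finite.

Apply Proposition~\ref{prop} to $\{M_p^*w_p\}$ with $\varepsilon/c^2$ in place of $\varepsilon$, and then Lemma~\ref{lem-G}. We obtain nonzero vectors $f_p$ and a function \eqref{G} with $f_p^*G(\lambda_p)=0$ for all $p$. The nonzero vectors $d_p=(M_p^*)^{-1}f_p$ satisfy \eqref{close}. Put
$$
\Delta(\lambda)=(\lambda I-C)G(\lambda).
$$
Then $(d_j^0)^*\Delta(\lambda_j^0)=0$ by the definition of $C$, and $d_p^*\Delta(\lambda_p)$ is a multiple of $f_p^*G(\lambda_p)=0$. Finally,
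$$
\Delta(\lambda)=\lambda I-\lambda\e^{-\lambda}A-\lambda\widehat K(\lambda)-C+\e^{-\lambda}CA+C\widehat K(\lambda).
$$
In the fourth and fifth terms we substitute
$$
1=\int_{-1}^0\bigl(\lambda(\theta+1)+1\bigr)\e^{\lambda\theta}\,\dd\theta,\qquad
\e^{-\lambda}=\int_{-1}^0(\lambda\theta+1)\e^{\lambda\theta}\,\dd\theta .
$$
This shows that $\Delta$ is the characteristic matrix \eqref{Delta} for
\[
A_{-1}=A,\quad A_2(\theta)=K(\theta)+(\theta+1)C-\theta CA,\quad A_3(\theta)=C\bigl(I-A-K(\theta)\bigr).\qedhere
\]
\end{proof}

\begin{remark}
The function $G$ of Lemma~\ref{lem-G} is nonsingular outside $\Lambda$. Indeed, let $G(\beta)v=0$ with $\beta\notin\Lambda$, and let $g$ solve $g'+\beta g=Kv$, $g(-1)=Av$. Integration by parts gives
$$
G(\lambda)v=v-g(0)+(\lambda-\beta)\widehat g(\lambda).
$$
Taking $\lambda=\beta$ we find $v=g(0)$. Taking $\lambda=\lambda_p$ and multiplying by $d_p^*$, we then find $T(\Lambda,d)g=0$. So $g=0$ and $v=0$. Consequently the system constructed in Theorem~\ref{th3} has no characteristic roots other than the prescribed ones.
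\end{remark}

\section{Conclusion}

The assignment theorems of \cite{SRS} reduce to the invertibility of a single moment operator. For admissible data with distinct roots, invertibility is reached by choosing finitely many vectors one after another, each outside a hyperplane. The coefficients of the system are then given by explicit formulas in terms of the solution $K$ of the moment problem.

\end{document}
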